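# A Criterion for Rate Optimality in Semi-parametric CoVaR Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional value-at-risk (CoVaR) measures what a financial system may lose while one institution is in distress. Nolde, Zhou and Zhou (2022) estimate it by combining a parametric tail dependence function with Hill–Weissman extrapolation, and find that the tail index causes most of the error. We study when the order of this error can be reduced, and by how much. We use a uniform version of their model, with second-order exponents $s$ for the system's tail and $\tau>\max(1,s)$ for the dependence, and a risk level $p$ below a suitable negative power of the sample size $n$. For smoothly identified families whose spectral measures are smooth near the axes, the rate $n^{-s/(1+2s)}\log(1/p)$ of their estimator is minimax if and only if some member has locally finite Fisher information for dilations about a point, in a logarithmic angular coordinate. For max-linear families with at least two common factors, the local minimax exponent is $\min\{2s/(2+s),\tau/(1+2\tau)\}$. No non-zero tail dependence function allows an exponent above $s$. If $s\le 1/5$, every exponent strictly between $s/(1+2s)$ and $s$ is the minimax exponent of a family with smooth spectral densities.

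*Key words:* systemic risk; tail dependence function; minimax lower bound; Fisher information; factor model; tail index.

## 1 Introduction

Systemic risk assessment concerns joint losses more severe than almost any on record. It therefore relies on extrapolation, and it matters how accurate extrapolation can be. Let $X$ and $Y$ be the losses of an institution and of the system, and let $\mathrm{VaR}_X(p)$ be the $(1-p)$-quantile of $X$. The CoVaR of Adrian and Brunnermeier (2011), as modified by Girardi and Ergün (2013), solves
$$\mathbb P\{Y\ge \mathrm{CoVaR}_{Y|X}(p)\mid X\ge \mathrm{VaR}_X(p)\}=p.$$

Nolde, Zhou and Zhou (2022), henceforth NZZ, write this quantity as $\mathrm{VaR}_Y(p\eta_p)$. They obtain the adjustment factor $\eta_p$ from a parametric tail dependence function. They estimate the quantile from $Y$ alone, following Hill (1975) and Weissman (1978), and leave the margin of $X$ unspecified. They prove consistency, and their simulations trace most of the error to the tail index $\gamma$ of $Y$. Zhong and Hou (2025) estimate the adjustment factor nonparametrically, and Wang, Liu and Li (2026) treat tail independence. Both retain Hill's estimator.

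For a univariate sample, the rate of that estimator is optimal (Hall and Welsh, 1984; Drees, 1998). Ahmed and Einmahl (2019) and Ahmed, Einmahl and Zhou (2025) reduce its variance using a tail dependent variable. Their methods need additional observations of that variable, and improve the constant but not the rate. The lower bound of Drees and Huang (1998) concerns the dependence function itself. These results do not determine the best rate for CoVaR.

We show that the best rate depends on the fine structure of the tail dependence. Heuristically, given a large value of $X$, the variable $\log Y$ follows a location-scale model. Its scale is $\gamma$, its shape is set by the tail dependence function, and its location is a nuisance parameter. One singular point of the shape is used up in finding the location. A second one gives additional information on $\gamma$, of a larger order than the sample of $Y$ provides.

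Under the conditions of Section 3, Theorem 3.1 turns this idea into a necessary and sufficient condition for rate optimality of the NZZ estimator. Theorem 3.2 limits the possible improvement, and Theorem 3.3 gives exact rates in models where improvement occurs. The faster estimators use no additional observations and no model for the margin of $X$.

Several tools have precedents. The variational description of Fisher information is due to Huber (1964) and, for scale, to Ruckdeschel and Rieder (2010). Gissibl, Klüppelberg and Lauritzen (2021) estimate max-linear coefficients by extreme ratios. Iterated quantile matching appears in the identification arguments of Torgovitsky (2015). Ramsey's theorem is used to reduce algorithms to comparisons by Moran, Snir and Manber (1985).

Section 2 fixes notation. Section 3 gives the model, estimators and theorems, and Section 4 applies them to specific families. Section 5 concludes. All proofs are in the Supplementary Appendix.

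## 2 Background

Let $X$ and $Y$ have continuous distribution functions. Then
$$S=-\log\{1-F_X(X)\},\qquad T=-\log\{1-F_Y(Y)\}$$
are standard exponential. Put $\bar C(u,v)=\mathbb P(e^{-S}\le u,\ e^{-T}\le v)$. The *tail dependence function* is $R(x,y)=\lim_{u\to0}\bar C(ux,uy)/u$.

It has a spectral representation $R(x,y)=\int_{[0,1]}\min\{wx,(1-w)y\}H(dw)$, with $\int w\,dH=\int(1-w)\,dH=1$ (de Haan and Ferreira, 2006, Section 6.1). Let $\nu$ be the image of $(1-w)H(dw)$ on $(0,1)$ under $\xi=\log\{w/(1-w)\}$. Then
$$R(x,y)=\int\min(xe^\xi,y)\,\nu(d\xi),\qquad \pi_0:=\nu(\mathbb R)\le1,\qquad \pi_1:=\int e^\xi\,\nu(d\xi)\le1. \tag{2.1}$$
Every measure satisfying these two inequalities arises in this way. We call $\nu$ the *offset measure*, since it describes $S-T$ when $T$ is large. The right derivative of $R(1,\cdot)$ at $y$ is $\nu((\log y,\infty))$.

The *exponent measure* $\mu$ on $[-\infty,\infty)^2$ is the image of $e^{-t}dt\,\nu(d\xi)$ under $(t,\xi)\mapsto(x,t)=(t+\xi,t)$, plus $(1-\pi_0)e^{-t}dt$ on $\{x=-\infty\}$ and $(1-\pi_1)e^{-x}dx$ on $\{t=-\infty\}$. It gives mass $R(e^{-x},e^{-t})$ to $[x,\infty)\times[t,\infty)$.

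**Definition 1.** The measure $\nu$ is *regular* if there is $a\in\mathbb R$ such that, on $\mathbb R\setminus\{a\}$, it has a density $f$ with $\sqrt f$ locally absolutely continuous, and
$$\int_{-M}^{M}(\xi-a)^2\{(\sqrt f)'(\xi)\}^2\,d\xi<\infty\qquad\text{for all }M>0.$$

This says that the Fisher information for dilations about $a$ is locally finite. An atom or a jump of the density is allowed at $a$, but nowhere else.

## 3 Methodology

### 3.1 Probabilistic framework

Put $Q(t)=\log\mathrm{VaR}_Y(e^{-t})$ and $t_j=\log(n/j)$. The adjustment factor solves $\bar C(p,p\eta_p)=p^2$, so
$$\log\mathrm{CoVaR}_{Y|X}(p)=Q(L_p),\qquad L_p=-\log(p\eta_p).$$

Fix $s>0$, $\tau>\max(1,s)$, $0<\gamma_-<\gamma_+$, $A>0$, $t^\circ\ge0$ and $K\ge2^{1+\tau}$. Fix also a family $\{R(\cdot\,;\theta):\theta\in\Theta\}$ of non-zero tail dependence functions, with offset measures $\nu_\theta$. We observe $n$ independent copies of $(X,Y)$. The model consists of all laws with continuous margins that satisfy the next two conditions.

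**Condition A.** On $[t^\circ,\infty)$, the function $Q$ is locally absolutely continuous, and $|Q'(t)-\gamma|\le Ae^{-st}$ for some $\gamma\in[\gamma_-,\gamma_+]$.

**Condition B.** For some $\theta\in\Theta$, we have $|\bar C(u,v)-R(u,v;\theta)|\le K\max(u,v)^{1+\tau}$ on $[0,1]^2$.

Condition A is of the Hall–Welsh type, and $-s$ plays the role of the second-order parameter $\rho$ of NZZ. Condition B is their assumption on the speed of convergence to $R$, with $\tau=\tilde\rho$. They also require $\tilde\rho>1$.

The next condition places CoVaR beyond the range of the data.

**Condition C.** The risk level satisfies $p=p(n)\le n^{-b_0}$ for a fixed $b_0>\max\{1/2,\,1/(2\tau-2)\}$.

Let $\mathcal E_n^\gamma$ be the infimum of all $x$ for which some estimator satisfies $\mathbb P(|\hat\gamma-\gamma|>x)\le1/4$ throughout the model. Define $\mathcal E_n^{\mathrm{Co}}$ in the same way for $\log\mathrm{CoVaR}_{Y|X}(p)$. The family has *minimax exponent* $\alpha$ if
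$$\mathcal E_n^\gamma\asymp n^{-\alpha}\qquad\text{and}\qquad \mathcal E_n^{\mathrm{Co}}\asymp n^{-\alpha}\log(1/p).$$
Two exponents will recur:
$$\alpha_0=\frac{s}{1+2s}\;<\;\alpha_1=\frac{\tau}{1+2\tau}.$$

For upper bounds we need a quantitative identifiability assumption. It holds trivially when $R$ is known.

**Condition D.** The set $\Theta\subset\mathbb R^d$ is compact, and there are a constant $L$ and a bounded $g:[0,1]^2\to\mathbb R^d$ such that:

1. $|\int b\,d(\nu_\theta-\nu_{\theta'})|\le L\|\theta-\theta'\|$ for every 1-Lipschitz function $b$ with $|b|\le1$;
2. $\|\theta-\theta'\|\le L\|\varphi(\theta)-\varphi(\theta')\|$, where $\varphi(\theta)=\iint_{[0,1]^2}g\,R(\cdot\,;\theta)$.

Our main example is the *$J$-factor family*
$$\nu_\theta=\sum_{l=1}^Jw_l\delta_{a_l},\qquad a_1>\dots>a_J,\quad w_l>0,\quad \sum_l w_l<1,\quad\sum_l w_le^{a_l}<1.$$
Here $\theta=(a,w)$ ranges over a sufficiently small closed ball about any admissible point. This is the tail dependence of a max-linear model with $J$ common factors and two idiosyncratic ones (Einmahl, Krajina and Segers, 2012). Section S5 verifies Condition D.

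### 3.2 Estimation

Let $\hat R_n(x,y)$ be $m^{-1}$ times the number of observations that are among both the $\lfloor mx+1/2\rfloor$ largest in $X$ and the $\lfloor my+1/2\rfloor$ largest in $Y$. Take $m=\lceil n^{2\alpha_1}\rceil$. As in NZZ, let $\hat\theta$ minimize $\|\varphi(\theta)-\iint g\hat R_n\|$, and let $\hat\eta_p$ solve $R(1,\hat\eta_p;\hat\theta)=p$. Put $\hat L_p=-\log(p\hat\eta_p)$.

All our estimators have the form
$$\log\widehat{\mathrm{CoVaR}}_{Y|X}(p)=z+\hat\gamma(\hat L_p-\hat t), \tag{3.1}$$
where $z$ is an observed value of $\log Y$ and $\hat t$ estimates $Q^{-1}(z)$. The NZZ estimator takes $(z,\hat t,\hat\gamma)=(\tilde z,t_k,\tilde\gamma)$. Here $\tilde z$ is the $(k+1)$th largest value of $\log Y$, and $\tilde\gamma$ is Hill's estimator based on the $k$ larger values.

The new estimators split the sample. For them we assume $2n$ observations, which affects only constants. The first half supplies $\hat\theta$, $\tilde z$ and $\tilde\gamma$. It also supplies $\hat S(\cdot)$ and $\hat T(\cdot)$, the negative logarithms of the empirical survival functions of $X$ and $Y$. Indices $i$ refer to the second half, with $Z_i=\log Y_i$, $\hat S_i=\hat S(X_i)$ and $\hat T_i=\hat T(Y_i)$. We set $\log y=-\infty$ for $y\le0$, and give an estimator an arbitrary value when it is undefined.

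**Corrected Hill estimator.** Fix a smooth probability density $\omega$ supported in $[0,1]$. For a smooth compactly supported function $\psi$, chosen in Section S3, let $\Psi(x,t)=\omega(x)e^t\psi(x-t)$, extended by zero to infinite arguments. Set
$$V_n=\frac1k\sum_i\Psi\Bigl(\hat S_i-t_k,\frac{Z_i-\tilde z}{\tilde\gamma}\Bigr)-\int\psi\,d\nu_{\hat\theta},\qquad \hat\gamma=\tilde\gamma(1+V_n). \tag{3.2}$$
In (3.1), keep $z=\tilde z$ and $\hat t=t_k$.

**Ladder estimator.** Consider a factor family with $J\ge2$. Choose $r\in(0,1]$ so that the atoms are more than $2r$ apart throughout $\Theta$. Put
$$\Delta=a_1-a_2,\qquad \varepsilon=n^{-\min\{2s/(2+s),\,\alpha_1\}},\qquad k=\lceil\varepsilon^{-1/2}\rceil,\qquad N=\lceil(\log k)/\hat\Delta\rceil.$$
For $l=1,2$, the observations attributed to factor $l$ are
$$\mathcal I_l=\{i:\ |\hat S_i-\hat T_i-\hat a_l|\le3r/4,\ \max(\hat S_i,\hat T_i)\le t_{\sqrt k}\}.$$
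Each of the following steps is designed to move a value $z=Q(t)$ to about $Q(t-\Delta)$.

1. *Fine steps.* For $q=0,\dots,N-1$, subtract from the current $z$ the number
$$\max\{Z_{i'}-Z_i:\ i\in\mathcal I_1,\ i'\in\mathcal I_2,\ X_{i'}<X_i,\ |Z_{i'}-z|\le e^{-q\hat\Delta}\}. \tag{3.3}$$
2. *Coarse steps.* Repeat $2N$ times. If $u$ members of $\mathcal I_2$ have $Z_i>z$, let $x$ be the $(u+1)$th largest $X_i$ in $\mathcal I_2$. If $u'$ members of $\mathcal I_1$ have $X_i>x$, replace $z$ by the $(u'+1)$th largest $Z_i$ in $\mathcal I_1$.

From the final value $z$, return $\hat T(e^z)+3N\hat\Delta$.

Run this procedure from $z_1$ and $z_2$, the $k$th and $3k$th largest values of $\log Y$ in the first half. Call the outputs $\hat t^{(1)}$ and $\hat t^{(2)}$. In (3.1), use
$$z=z_1,\qquad\hat t=\hat t^{(1)},\qquad\hat\gamma=\frac{z_1-z_2}{\hat t^{(1)}-\hat t^{(2)}}. \tag{3.4}$$

### 3.3 Rates of convergence

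The criterion requires smoothness of the spectral measure near the axes.

**Condition E.** There is $B>1$ such that, on $\{|\xi|>B-1\}$, each $\nu_\theta$ has a density $f$ with $\sqrt f$ locally absolutely continuous and $\int_{|\xi|>B-1}(1+e^\xi)\{(\sqrt f)'\}^2d\xi<\infty$.

The density may vanish. Thus every family of offset measures supported in a common bounded interval qualifies.

**Theorem 3.1.** *Assume Conditions A–E.*

*(a) If some $\nu_\theta$ is regular, the minimax exponent is $\alpha_0$. The NZZ estimator with $k=\lceil n^{2\alpha_0}\rceil$ attains it.*

*(b) If no $\nu_\theta$ is regular, then*
$$\mathcal E_n^\gamma=o(n^{-\alpha_0}),\qquad \mathcal E_n^{\mathrm{Co}}=o\{n^{-\alpha_0}\log(1/p)\}.$$
*The NZZ estimator does not achieve these bounds for any intermediate sequence $k$.*

The next bounds hold even when $R$ is known.

**Theorem 3.2.** *Assume Conditions A–C. Then $\mathcal E_n^\gamma\gtrsim n^{-\alpha}$ and $\mathcal E_n^{\mathrm{Co}}\gtrsim n^{-\alpha}\log(1/p)$:*

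*(a) with $\alpha=s$, for every family;*

*(b) with $\alpha=2s/(2+s)$, if $\int e^{-\xi}\nu_\theta(d\xi)<\infty$ for some $\theta$.*

The last theorem shows that (b) is attained and that (a) can be approached arbitrarily closely, in both cases for small enough $s$.

**Theorem 3.3.** *Assume Conditions A–C.*

*(a) The $J$-factor family has minimax exponent $\alpha_0$ if $J=1$, and*
$$\min\Bigl\{\frac{2s}{2+s},\ \frac{\tau}{1+2\tau}\Bigr\}\qquad\text{if }J\ge2.$$
*The ladder estimator attains the latter.*

*(b) Let $\alpha_0<\alpha<s$ and $\alpha\le\tau/(3+2\tau)$. There is a one-parameter family with infinitely differentiable offset densities that satisfies Condition D and has minimax exponent $\alpha$. If $s\le1/5$, this covers every $\alpha\in(\alpha_0,s)$.*

The measures constructed for (b) are regular, so Condition E cannot be dropped from Theorem 3.1. In both parts, $\partial R(1,y)/\partial y$ is continuous and positive near $y=0$, as NZZ require.

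## 4 Application to parametric models

NZZ use the logistic, Hüsler–Reiss, bilogistic, asymmetric logistic and $t$ tail dependence functions. At interior parameter values, all five are regular and satisfy Condition E (Section S5). Theorem 3.1(a), applied to a single member, shows that no estimator improves on $n^{-\alpha_0}\log(1/p)$ in these models, even if $\theta$ is known. The error that NZZ trace to the tail index is therefore unavoidable there, up to a constant factor.

The choice of family can nevertheless change the rate. Take $s=1/2$, as for Student losses with four degrees of freedom, and $\tau=2$. The exponent is $1/4$ with one common factor and $2/5$ with two.

Improvement does not require atoms. Let $\nu$ be known, with density proportional to $(\xi-a)^{q_1}(a'-\xi)^{q_2}$ on $(a,a')$, where $q_1,q_2>-1$. In Definition 1, an endpoint used as the centre contributes a finite integral. An endpoint other than the centre is admissible exactly when its exponent exceeds one. So the NZZ estimator is rate optimal if and only if $\max(q_1,q_2)>1$.

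The results also determine how far one can extrapolate. If the minimax exponent is $\alpha$, then $\mathcal E_n^{\mathrm{Co}}\to0$ exactly when $\log(1/p)=o(n^\alpha)$. For a second-order term of exact order $e^{-st}$, the conditions of NZZ allow only $\log(1/p)=o(n^{\alpha_0})$.

## 5 Conclusion

Under Conditions A–E, estimating the system's tail separately from the dependence is rate optimal exactly when the family has a regular member. Otherwise the ranks of the institution's losses improve the rate, in some families by a power of $n$.

These results are asymptotic, and we have not studied finite-sample performance. The estimators are tuned using $s$ and $\tau$, and the function $\psi$ comes from an existence argument. The assumption $\tau>1$, inherited from NZZ, is restrictive: extreme value copulas themselves typically have $\tau=1$. We have not determined the exact rate for every irregular measure, nor a criterion without Condition E.

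# Supplementary Appendix

Throughout, $n$ is large, $c$ and $C$ are positive constants, and stochastic orders are uniform over the model. For large $t$, Condition A gives $\gamma_-/2\le Q'(t)\le2\gamma_+$.

We write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Total variation distance is at most $\mathsf H$. The quantity $\mathsf H^2$ is at most the Kullback–Leibler divergence, is subadditive over sums of measures and products of laws, and does not increase under Markov kernels.

## S1 Preliminary bounds

**Lemma S1.** *Under Conditions A–D:*

*(a) $\hat\theta-\theta$ and $\hat L_p-L_p$ are $O_P(n^{-\alpha_1})$, and $L_p=2\log(1/p)+O(1)$.*

*(b) If $k\to\infty$ and $k/n\to0$, then $\tilde\gamma-\gamma=O_P\{k^{-1/2}+(k/n)^s\}$ and $Q^{-1}(\tilde z)-t_k=O_P(k^{-1/2})$.*

*(c) Regard $\hat S$ as a non-decreasing function of $S$. If $j\to\infty$, then $\sup_{S\le t_j}|\hat S-S|=O_P(j^{-1/2})$. The same holds for $\hat T$.*

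*Proof.* (a) The set of the $\lfloor mx+1/2\rfloor$ largest observations in $X$ and the set $\{i:e^{-S_i}\le mx/n\}$ are nested. Their symmetric difference therefore has expected size at most $\sqrt m+1$. The same holds for $Y$. By Condition B, uniformly on $[0,1]^2$,
$$\mathbb E|\hat R_n(x,y)-R(x,y)|\le Cm^{-1/2}+K(m/n)^\tau\le Cn^{-\alpha_1}.$$
Since $\|\varphi(\hat\theta)-\varphi(\theta)\|\le2\|\iint g(\hat R_n-R)\|$, the claim for $\hat\theta$ follows.

Let $\lambda=\min_\theta R(1,1;\theta)>0$. The concave function $R(1,\cdot\,;\theta)$ lies between $\lambda\eta$ and $\eta$ for $\eta\in[0,1]$. It thus has slope at least $\lambda/2$ on $[0,\lambda/2]$, and the root $\eta_p^*$ of $R(1,\eta;\theta)=p$ lies in $[p,p/\lambda]$.

By (2.1) and Condition D, $|R(1,\eta;\hat\theta)-R(1,\eta;\theta)|\le L\eta\|\hat\theta-\theta\|$. Hence $|\hat\eta_p-\eta_p^*|\le Cp\|\hat\theta-\theta\|$. Condition B gives $|\eta_p-\eta_p^*|\le Cp^\tau$, and Condition C gives $p^{\tau-1}\le n^{-1/2}$. This proves (a).

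(b) The top $k$ excesses of the $T_i$ over their $(k+1)$th largest value are distributed as an ordered standard exponential sample. That value is $t_k+O_P(k^{-1/2})$. Now apply Condition A.

(c) The process $e^xn^{-1}\#\{i:S_i>x\}$ is a martingale in $x$, with mean one and variance at most $e^x/n$. Apply Doob's inequality. ∎

Suppose that $z=Q(t)$ in (3.1), with $t=t_k+O_P(1)$ and $\hat\gamma=O_P(1)$. Integrating Condition A shows that the error of (3.1) is
$$O_P\bigl\{|\hat\gamma-\gamma|\log(1/p)+|\hat t-t|+n^{-\alpha_1}+(k/n)^s\bigr\}. \tag{S1}$$
Together with Lemma S1(b), this proves the upper bounds in Theorem 3.1(a).

## S2 Proof of Theorem 3.2

The first lemma supplies a convenient copula. The second shows that, in the worst case, the values of $X$ are no more informative than their ranks.

**Lemma S2.** *For every $R$ there is a law $P^R$ of $(S,T)$, with standard exponential margins, that has the following form on $\{\max(S,T)>\log2\}$. It is obtained from $\mu$ by replacing a non-positive coordinate with an independent draw from a fixed law on $[0,\log2]$, one law for each coordinate. It satisfies Condition B.*

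**Lemma S3.** *Consider two laws of $(S,Y)$ with $S$ standard exponential. Let $\Pi$ be the rank vector of $S_1,\dots,S_n$, and let $D$ be the total variation distance between the two laws of $(\Pi,\mathbf Y)$. For every test $\phi$ and every $\iota>0$ there is a strictly increasing $\sigma$ such that, with $X_i=\sigma(S_i)$,*
$$\mathbb E_1\phi(\mathbf X,\mathbf Y)-\mathbb E_0\phi(\mathbf X,\mathbf Y)\le D+\iota.$$

*Proof of Lemma S2.* Keep $\mu$ on $(0,\infty)^2$. The missing parts of the two margins have densities
$$e^{-x}\Bigl\{1-\int_{\xi<x}e^\xi\,d\nu\Bigr\}\qquad\text{and}\qquad e^{-t}\{1-\nu((-t,\infty))\}.$$
Each has mass $1-R(1,1)$. The expressions in braces are non-increasing, so both medians are at most $\log2$. Couple the upper half of each measure independently with the lower half of the other.

This gives the stated form, and $\bar C=R$ on $[0,1/2]^2$. Elsewhere Condition B follows from $K\ge2^{1+\tau}$. ∎

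*Proof of Lemma S3.* Take an integer $M>2$, and write $M(1-e^{-S})=I-1+F$ with $I\in\{1,\dots,M\}$ and $F\in(0,1]$. Given integers $h_1<\dots<h_M$ and independent uniform variables $o_1,\dots,o_M$ on $[0,1/2]$, set $\sigma(S)=h_I+o_I+F/M$. This map is strictly increasing.

The indices $I_1,\dots,I_n$ are distinct except with probability at most $n^2/M$. When they are, the conditional law of $(o_{I_i}+F_i/M)_i$ given the sample is within $2n/M$ of the law of a vector $\mathbf o$ of independent uniforms. Put $\bar\phi(\mathbf x,\mathbf y)=\mathbb E\phi(\mathbf x+\mathbf o,\mathbf y)$. For $e=0,1$, the average of $\mathbb E_e\phi$ over the offsets is
$$\sum_{\mathbf i}\mathbb E_e[\bar\phi(h_{\mathbf i},\mathbf Y);\ \mathbf I=\mathbf i]+O(n^2/M), \tag{S2}$$
where $\mathbf i$ runs over vectors with distinct entries.

For an $n$-element set $G\subset\mathbb N$, let $G^{\mathbf i}$ list its elements with the same ranks as $\mathbf i$. Colour $G$ by the array of numbers $\mathbb E_e[\bar\phi(G^{\mathbf i},\mathbf Y);\mathbf I=\mathbf i]$, each rounded down to a multiple of $M^{-n-1}$. There are finitely many colours. By Ramsey's theorem, we can choose $h_1,\dots,h_M$ so that all their $n$-element subsets have the same colour.

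Fix one such subset $G_0$. Then (S2) equals $\mathbb E_e\bar\phi(G_0^\Pi,\mathbf Y)+O(n^2/M)$, and the test appearing here depends only on $(\Pi,\mathbf Y)$. So the averaged difference is at most $D+O(n^2/M)$. Some choice of offsets does at least as well. Take $M$ large. ∎

**The two hypotheses.** For $k,\delta>0$, put $\chi(t)=t+\delta(t-t_k)_+$. Let $(S,T)\sim P^R$ and $\log Y=\gamma_+W$, where
$$W=T\ \text{ under }P_0,\qquad W=\chi^{-1}(T)\ \text{ under }P_1.$$
Under either hypothesis $X$ may be any strictly increasing function of $S$. Unless stated otherwise, $X=S$.

The tail indices are $\gamma_+$ and $\gamma_+/(1+\delta)$. Condition A holds if $\delta\le c_0(k/n)^s$ with $c_0$ small. The level $L_p$ is common to both laws, so the values of log CoVaR differ by
$$\gamma_+\frac{\delta}{1+\delta}(L_p-t_k).$$
For $k\ge1/4$, this is at least $c\delta\log(1/p)$, by Lemma S1(a) and $b_0>1/2$.

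Suppose an estimator has error below half the separation with probability at least $3/4$ under both laws. It then gives a test with $\mathbb E_1\phi-\mathbb E_0\phi\ge1/2$. Consequently,
$$\mathcal E_n^\gamma\gtrsim\delta,\qquad\mathcal E_n^{\mathrm{Co}}\gtrsim\delta\log(1/p) \tag{S3}$$
whenever the two sample laws are within $1/3$ in total variation. By Lemma S3, it suffices that this holds for $(\Pi,\mathbf Y)$.

For $\kappa\ge1/2$ we use the calibration
$$k=n^{s/(\kappa+s)},\qquad\delta=c_0k^{-\kappa}=c_0(k/n)^s=c_0n^{-\kappa s/(\kappa+s)}. \tag{S4}$$

We also need an intermediate law $P_*$. Under $P_*$, the variable $W$ is standard exponential, and $S$ given $W$ is distributed as under $P_1$. Its divergence from $P_1$ is $(k/n)\{\delta-\log(1+\delta)\}$. So $P_*^n$ and $P_1^n$ are within $\sqrt k\,\delta\le c_0$ in total variation.

**Proof of (a).** Take $k=1/4$ and $\delta=c_0(k/n)^s$. The two samples coincide unless some $T_i$ exceeds $t_k$, which has probability at most $1/4$. Apply (S3).

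**Proof of (b).** Use (S4) with $\kappa=2$, and couple $P_0^n$ with $P_*^n$ using the same $W_i$. If $W_i\le t_k$, use the same $S_i$.

If $W_i>t_k$, put $d_i=\delta(W_i-t_k)$ and draw $\xi_i$ from $\nu+(1-\pi_0)\delta_{-\infty}$. The first coordinate is $W_i+\xi_i$ under $P_0$ and $W_i+\xi_i+d_i$ under $P_*$. Non-positive values are replaced by a common draw, as in Lemma S2.

Let $S_i$ denote the values under $P_0$. The rank vectors can differ only if one of the following occurs for some $i$ with $W_i>t_k$ and $\xi_i$ finite.

- We have $W_i+\xi_i>0$, and another $S_l$ lies in $[S_i,S_i+d_i]$. Given observation $i$, this has probability at most $nd_ie^{-W_i-\xi_i}\le k\delta e^{-\xi_i}$.
- We have $-d_i<W_i+\xi_i\le0$. This requires $x:=-\xi_i-t_k>0$. Given $\xi_i$ and $W_i>t_k$, its probability is $e^{-x/(1+\delta)}-e^{-x}\le\delta\le k\delta e^{-\xi_i}$.

The expected number of indices with $W_i>t_k$ is $k$. The rank vectors therefore differ with probability at most
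$$2k^2\delta\int e^{-\xi}d\nu=2c_0\int e^{-\xi}d\nu.$$
For small $c_0$, (S3) applies. ∎

## S3 Proof of Theorem 3.1

### The regular case

It remains to prove the lower bound. Let $\nu$ be regular with centre $a$. Use (S4) with $\kappa=1/2$. Take $X=S$ under $P_0$, and $X=a+\chi^{-1}(S-a)$ under $P_1$.

Let $\Gamma_\lambda$ be the flow of the vector field
$$v(x,t)=\bigl((x-a-t_k)_+,\ (t-t_k)_+\bigr).$$
The law of $(X,W)$ under $P_1$ is the image of its law under $P_0$ by $\Gamma_{-\lambda}$, where $\lambda=\log(1+\delta)$.

The flow preserves $E=\{x>a+t_k\text{ or }t>t_k\}$ and fixes all points outside $E$. It commutes with the replacement of coordinates in Lemma S2. It therefore suffices to bound the Hellinger distance between $\mu|_E$ and its image.

The two axes and the line $x-t=a$ are invariant. On each, $\mu|_E$ is a shifted exponential law times a mass $O(k/n)$, and the flow changes its rate from $1$ to $1+\delta$. These parts contribute $O(\delta^2k/n)$ to $\mathsf H^2$.

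The remaining part has root density $\varrho(x,t)=e^{-t/2}\sqrt f(x-t)$. Its image has root density $\varrho_\lambda=(\varrho\circ\Gamma_\lambda)(\det D\Gamma_\lambda)^{1/2}$. Along a trajectory off the invariant line, $x-t-a$ is smooth, monotone and never zero. So $\varrho_\lambda$ is absolutely continuous in $\lambda$. Minkowski's inequality and a change of variables give
$$\|\varrho_\lambda-\varrho\|_2\le\lambda\,\bigl\|v\cdot\nabla\varrho+\tfrac12(\operatorname{div}v)\varrho\bigr\|_2.$$

With $u=t-t_k$ and $\xi=x-t$, the function on the right is $e^{-t/2}$ times
$$\{(u+\xi-a)_+-u_+\}(\sqrt f)'(\xi)+\tfrac12\bigl(1_{\{u+\xi-a>0\}}+1_{\{u>0\}}-u_+\bigr)\sqrt f(\xi).$$
Direct integration gives
$$\int e^{-u}\{(u+y)_+-u_+\}^2du\le C\min(1,y^2)(1+e^y).$$
By regularity, Condition E and $\int(1+e^\xi)f\,d\xi\le2$, the squared norm is $O(k/n)$.

The squared Hellinger distance between the sample laws is thus at most $Ck\delta^2=Cc_0^2$. For small $c_0$, (S3) proves (a).

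### The irregular case

Let $\mathcal B$ be the set of 1-Lipschitz functions on $[-B,B]$ that are bounded by one. Write $\Lambda(b)=\int b\psi'\,d\nu$, and let $\mathrm{id}(\xi)=\xi$.

**Lemma S4.** *Suppose $\nu$ satisfies Condition E and is not regular. For each $\iota>0$ there is $\psi\in C_c^\infty(-B,B)$ with*
$$\|\psi\|_{L^2(\nu)}+|\Lambda(1)|+|\Lambda(\mathrm{id})-1|<\iota,\qquad\sup_{b\in\mathcal B}|\Lambda(b)|<2. \tag{S5}$$

*Proof.* Let $\mathcal D$ consist of all $(c_1,c_2,b,u)$ with $b\in\mathcal B$ and $|c_1|,|c_2|,\|u\|_{L^2(\nu)}\le2/\iota$. This set is convex. It is compact when $b$ has the uniform topology and $u$ the weak topology. Define
$$F(\psi;c_1,c_2,b,u)=\int(v\psi'+u\psi)\,d\nu-c_2,\qquad v(\xi)=c_1+c_2\xi+b(\xi).$$
This function is affine and continuous in $\psi$, for the $C^1$ norm, and affine and continuous on $\mathcal D$. The minimax theorem (Sion, 1958) gives $\inf_\psi\max_{\mathcal D}F=\max_{\mathcal D}\inf_\psi F$.

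The infimum on the right is $-\infty$ unless $(v\nu)'=u\nu$ as distributions on $(-B,B)$. In that case it is $-c_2$, and we claim that $|c_2|\le1$.

Suppose $|c_2|>1$. Then $v$ is strictly monotone. If $a$ minimizes $|v|$ on $[-B,B]$, then $|v(\xi)|\ge(|c_2|-1)|\xi-a|$.

The derivative of $v\nu$ is a finite measure, so $v\nu$ has a density. Hence $\nu$ has a density $f$ on $(-B,B)\setminus\{a\}$. There $(vf)'=uf$, so $f$ has a locally absolutely continuous version with $vf'=(u-v')f$. Apply the chain rule to $\sqrt{f+\epsilon}$ and let $\epsilon\downarrow0$. This shows that $\sqrt f$ is locally absolutely continuous, with
$$2v(\sqrt f)'=(u-v')\sqrt f\in L^2(-B,B).$$
Together with Condition E, this makes $\nu$ regular, a contradiction.

The minimax value is therefore at most one, so some $\psi$ has $\max_{\mathcal D}F<2$. Finally,
$$\max_{\mathcal D}F=\frac2\iota\bigl\{\|\psi\|_{L^2(\nu)}+|\Lambda(1)|+|\Lambda(\mathrm{id})-1|\bigr\}+\sup_{b\in\mathcal B}|\Lambda(b)|.\qquad∎$$

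**Choice of $\psi$ and $k$.** Fix $\iota\in(0,1)$. By Condition D, a function satisfying (S5) at $\theta$ does so on a ball about $\theta$. Finitely many of the balls with half the radius cover $\Theta$. Use the function attached to one that contains $\hat\theta$. With probability tending to one, (S5) then holds at the true parameter.

Take $k=\lceil\iota n^{2\alpha_0}\rceil$ in (3.2). Below, the asymptotic constants in $O_P$ terms do not depend on $\iota$ or $\psi$, whereas $o_P$ terms may.

**Expansion of $V_n$.** In the coordinates $x=S-t_k$ and $t=T-t_k$, the arguments of $\Psi$ in (3.2) are non-decreasing functions $x+G(x)$ and $t+H(t)$. On $[-B-3,B+3]$ we have $H(t)=h_0+h_1t+H_1(t)$, where
$$h_0=\frac{Q(t_k)-\tilde z}{\tilde\gamma},\qquad h_1=\frac\gamma{\tilde\gamma}-1,\qquad H_1(t)=\frac{Q(t_k+t)-Q(t_k)-\gamma t}{\tilde\gamma}.$$
By Lemma S1, $h_0$, $h_1$ and the supremum of $|G|$ on this interval are $O_P(k^{-1/2})$. The supremum and Lipschitz constant of $H_1$ there are $O_P\{(k/n)^s\}$. By monotonicity, points with a coordinate outside this interval contribute nothing, with probability tending to one.

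Let $\mu_n$ be $n/k$ times the law of $(S-t_k,T-t_k)$. By Condition B, $\mu_n$ and $\mu$ differ by $O\{(k/n)^\tau\}=o(n^{-\alpha_0})$ on upper quadrants with corners in a bounded set. Write $\Psi$ as an integral of quadrant indicators against its mixed derivative. Inverse images of quadrants under the two monotone maps are quadrants. Hence
$$\int\Psi(x+G(x),t+H(t))\,d(\mu_n-\mu)=o_P(n^{-\alpha_0}),$$
and the same holds for $\Psi^2$.

Now $\int\Psi^2d\mu\le C\iota^2$. Given the first half, the variance of $V_n$ is therefore at most $k^{-1}\{C\iota^2+o_P(1)\}$.

Also $\int\Psi\,d\mu=\int\psi\,d\nu$, and replacing $\nu$ by $\nu_{\hat\theta}$ costs $o_P(n^{-\alpha_0})$. By Taylor's formula, the conditional mean of $V_n$ is
$$\int(\Psi_xG+\Psi_tH)\,d\mu+o_P(n^{-\alpha_0}).$$
Here $\Psi_x=e^t(\omega'\psi+\omega\psi')$ and $\Psi_t=e^t\omega(\psi-\psi')$. The terms containing $\psi$ without a derivative contribute $O_P(\iota k^{-1/2})$. The others contribute
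$$\int\omega(x)\bigl[\{G(x)-h_0-h_1x\}\Lambda(1)+h_1\Lambda(\mathrm{id})-\Lambda\{H_1(x-\cdot)\}\bigr]dx.$$
By (S5), this equals $h_1+O_P\{\iota k^{-1/2}+(k/n)^s\}$.

Since $\tilde\gamma(1+h_1)=\gamma$, we obtain
$$\hat\gamma-\gamma=O_P\{(\iota^{1/2}+\iota^s)n^{-\alpha_0}\}+o_P(n^{-\alpha_0}).$$
For fixed $\iota$, the last three terms of (S1) are $o_P\{n^{-\alpha_0}\log(1/p)\}$. Letting $n\to\infty$ and then $\iota\to0$ proves both bounds in (b).

**The NZZ estimator.** Use the hypotheses of Section S2 with $\kappa=1/2$. For every $R$, the two laws of $\mathbf Y$ are within $c_0$ in total variation. Hill's estimator depends on $\mathbf Y$ alone. So does the NZZ estimator of log CoVaR once $\hat L_p$ is replaced by the common value $L_p$, which changes it by only $O_P(n^{-\alpha_1})$. The argument for (S3) then shows that neither achieves the bounds in (b). ∎

## S4 Proof of Theorem 3.3

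The next lemma shows that Condition B keeps observations close to an isolated part of $\nu$. Write
$$\square_a(t,h)=\{T\in(t,t+h],\ S-a\in(t,t+h]\}.$$

**Lemma S5.** *Let $0<r\le1$ and $0\le b\le r/8$. Suppose the restriction of $\nu$ to $[a-2r,a+2r]$ has mass $w$ and is carried by $[a-b,a+b]$. Put $D=S-T-a$ and $\zeta=e^{-(1+\tau)\min(t,t+a)}$. For fixed $B_1$ and sufficiently large $\min(t,t+a)$:*

*(a) $\mathbb P(|D|\le r,\text{ and }T\le t<S-a-b\text{ or }S-a+b\le t<T)\le C\zeta$;*

*(b) $\mathbb P\{\square_a(t,h)\}\ge whe^{-t}/4-C\zeta$ for $4b\le h\le r/2$;*

*(c) $\mathbb E[(|D|-b)_+;\ |D|\le r,\ |T-t|\le B_1]\le C\zeta$.*

*Proof.* By Condition B, the probability of a rectangle near $(t+a,t)$ is within $C\zeta$ of its $\mu$-measure.

The first event in (a) lies in $\{t-r\le T\le t,\ t+b<S-a\le t+r\}$. On this rectangle $b<D\le2r$, so it is $\mu$-null. The second event is symmetric.

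The square in (b) has $\mu$-measure at least $w\int_{t+b}^{t+h-b}e^{-x}dx\ge whe^{-t}/4$.

For (c), integrate (a) over thresholds within $B_1+1$ of $t$. ∎

For $J=1$, part (a) of the theorem follows from Theorem 3.1(a). In the next two subsections, $J\ge2$.

### Factor families: lower bound

Theorem 3.2(b) gives the bound with exponent $2s/(2+s)$. We prove the bound with exponent $\alpha_1$.

Let $\theta_0$ be the centre of $\Theta$, and choose $B$ so that $\nu=\nu_{\theta_0}$ is supported in $[-B,B]$. Take $k=n^{2\alpha_1}$ and $\delta=c_0k^{-1/2}=c_0(k/n)^\tau$, with $\chi$ as before.

Under $P_0$, let $(X,W)\sim P^R$ and $\log Y=\gamma_+W$. Put $\ell(w)=\chi'(w)e^{w-\chi(w)}$. Define $P_1$ to have density $\ell(W)$ relative to $P_0$ when $W>\log2$, and density $\ell(X)$ otherwise.

On $\{X>t_k,\ W\le\log2\}$, the excess $X-t_k$ is standard exponential and independent of $W$ under $P_0$. Hence $P_1$ is a probability measure, and $P_1(W>w)=e^{-\chi(w)}$. Condition A holds because $\tau>s$. The divergence between the sample laws is at most $2k\{\delta-\log(1+\delta)\}\le c_0^2$.

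We check Condition B. The survival function of $X$ is unchanged up to $t_k-B$. Beyond that point,
$$P_1(X>x)=\int e^{-\chi(x-\xi)}\nu(d\xi)+(1-\pi_1)e^{-\chi(x)}.$$
Its ratio to $e^{-\chi(x)}$ lies in $[e^{-B\delta},e^{B\delta}]$. For $x\ge t_k+B$, the ratio is the constant $\varkappa=\int e^{(1+\delta)\xi}d\nu+1-\pi_1$.

Let $\theta_1\in\Theta$ be obtained by moving each atom $\xi$ to $\xi'=(1+\delta)\xi-\log\varkappa$, keeping its mass. Let $(S',T')$ be the pair standardized under $P_1$. On the part of the law where $X=W+\xi$,
$$|S'-T'-\xi'|\le4B\delta,$$
and the left side vanishes if $W\ge t_k+2B$.

For $u,v\le1/2$, the value $\bar C(u,v)$ under $P_1$ therefore lies between the two values $R(ue^{\pm4B\delta},v;\theta_1)$. It equals $R(u,v;\theta_1)$ if $v\le e^{-3B}k/n$. For larger $v$, the error is at most $5B\delta u\le uv^\tau$ when $c_0$ is small. Outside $[0,1/2]^2$, Condition B is automatic.

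Both tail dependence functions equal $\pi_0v$ when $v/u$ is small. Since $p^2=o(k/n)$, we have $p\eta_p=p^2/\pi_0$ under both laws. The targets are separated as in Section S2, and (S3) follows.

### Factor families: upper bound

**Set-up.** Put $D_l=S-T-a_l$. By Lemma S1, the first half has the following properties with probability tending to one. We condition on it.

- Every member of $\mathcal I_l$ has $|D_l|\le r$.
- Every observation with $|D_l|\le r/2$ and $T\le t_{k^{3/4}}$ belongs to $\mathcal I_l$.
- We have $N|\hat\Delta-\Delta|\le1$.
- The levels $t^{(e)}=Q^{-1}(z_e)$, $e=1,2$, are within $2$ of $t_k$, and $t^{(1)}-t^{(2)}\ge1$.

Fix $e$. The nominal level before step $q$ is $t=t^{(e)}-q\Delta$. Write $j=ne^{-t}$. This grows geometrically, from order $k$ to $k^2$ in the fine steps and from $k^2$ to $k^4$ in the coarse steps.

Let $s'=\min(s,2/3)$. Since $\alpha_1<1/2$, the definition of $\varepsilon\asymp k^{-2}$ gives $(k/n)^{s'}\le C\varepsilon$ and $(k^4/n)^\tau\le C\varepsilon$. As $\tau>1$, at all these levels
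$$e^{-st}\le C\varepsilon(j/k)^{2/3},\qquad e^{-\tau t}\le C\varepsilon j/k^4. \tag{S6}$$
Let $M$ be a large constant. We apply Lemma S5 with $b=0$.

**Fine steps.** Put
$$h=e^{-q\hat\Delta}\asymp k/j,\qquad d=M\varepsilon(k/j)^{1/2},\qquad\Omega(t)=Q(t)-Q(t-\Delta).$$
Suppose the current value satisfies $|z-Q(t)|\le h/2$. Every index $i'$ admitted in (3.3) then has $|T_{i'}-t|\le3h/\gamma_-$. By Condition A,
$$|\Omega(T_{i'})-\Omega(t)|\le Ce^{-st}h.$$

We first bound (3.3) from above. Let $\Sigma$ be the sum of $|D_{l,i}|$ over $l=1,2$ and all $i$ with $|D_{l,i}|\le r$ and $|T_i-t|\le3/\gamma_-+\Delta+2$. By Lemma S5(c) and (S6), $\mathbb E\Sigma\le C\varepsilon j^2/k^4$.

For an admitted pair, $X_{i'}<X_i$ implies
$$T_i>T_{i'}-\Delta-|D_{1,i}|-|D_{2,i'}|.$$
If $T_i<T_{i'}-\Delta$, both displacements are counted in $\Sigma$. In every case, therefore, $Z_{i'}-Z_i\le\Omega(T_{i'})+2\gamma_+\Sigma$.

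For a bound from below, place disjoint intervals $(x,x+d]$ in $[t,t+h/(4\gamma_+)]$, their number being of order $h/d$. Suppose that for one such $x$ there are observations
$$i'\in\square_{a_2}(x,d),\qquad i\in\square_{a_1}(x-\Delta+d,d).$$
Then $S_{i'}\le x+d+a_2<S_i$, so the pair is admitted. Moreover $T_i<T_{i'}-\Delta+2d$, so $Z_{i'}-Z_i\ge\Omega(T_{i'})-4\gamma_+d$.

We show that such a pair is likely to exist. All the squares are disjoint. By (S6), $e^{-\tau t}=o(d)$, so Lemma S5(b) gives each square probability at least $\varpi=ce^{-t}d$. The law has no atoms, so we may shrink each square to a subset of probability exactly $\varpi$.

Let $U$ count the pairs of observations in matching subsets. Then $\mathbb EU\asymp j^2hd\asymp M(j/k)^{1/2}$. Two terms of $U$ can be positively correlated only if they share an observation in the same role. Hence $\operatorname{Var}U\le(1+2n\varpi)\mathbb EU$. Since $n\varpi\le CMk^{-1/2}$,
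$$\mathbb P(U=0)\le CM^{-1}(k/j)^{1/2}.$$

When $U>0$, the number (3.3) differs from $\Omega(t)$ by at most
$$C\{\varepsilon(k/j)^{1/3}+d+\Sigma\}.$$
The variables $U$ and $\Sigma$ are defined at nominal levels and do not depend on the current $z$. Sum the geometric series over the fine steps, using Markov's inequality for the sum of the $\Sigma$. With probability at least $1-C/M$, every $U$ is positive and the error bounds total at most $CM\varepsilon$.

Since $h\ge c/k$ and $\varepsilon=o(1/k)$, the hypothesis $|z-Q(t)|\le h/2$ holds at every step by induction. The fine steps thus end at a level within $CM\varepsilon$ of $t^{(e)}-N\Delta$.

**Coarse steps.** Fix $l$, a non-random threshold $t$ and $0<h\le r/2$. Let $U'$ count observations with $|D_l|\le r$ for which exactly one of $T>t$ and $S-a_l>t$ holds. Within $\mathcal I_l$, the counts of these two events differ by at most $U'$.

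Suppose that $\square_{a_l}(t-h,h)$ and $\square_{a_l}(t,h)$ each contain more than $U'$ observations. These observations belong to $\mathcal I_l$. So matching counts in $\mathcal I_l$, from $T$ to $S-a_l$ or conversely, maps $t$ into $[t-h,t+h]$.

By Lemma S5, $\mathbb EU'\le Cje^{-\tau t}$, and each square has expected count at least $cjh-Cje^{-\tau t}$. By Markov's and Chebyshev's inequalities, the supposition fails with probability at most
$$\frac{C(j^{-1}+e^{-\tau t})}{h}\le\frac{C\varepsilon\beta_j}{h},\qquad\beta_j=\frac{k^2}j+\frac j{k^4}.$$
The bound is trivial if $h$ is at most a constant multiple of $e^{-\tau t}$.

Choose $h=M\varepsilon\beta_j^{1/2}$ for each of the $4N$ matchings. The sum of $\beta_j^{1/2}$ over the coarse steps is bounded. So the tolerances total at most $CM\varepsilon$, and the failure probabilities total at most $C/M$.

The input to a matching is random, but the matching is a non-decreasing map, with a missing order statistic read as $-\infty$. Apply the preceding bound at two non-random thresholds: the nominal level plus and minus the tolerance accumulated so far. Induction then controls the actual trajectory.

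One coarse step moves the nominal level from $t$ to $t+a_2-a_1=t-\Delta$. With probability at least $1-C/M$, the final level is therefore within $CM\varepsilon$ of $t^{(e)}-3N\Delta$.

**Conclusion.** The final level is $t_{k^4}+O(1)$, where $\hat T$ has error $O_P(\varepsilon)$ by Lemma S1(c). Thus
$$\hat t^{(e)}=t^{(e)}+3N(\hat\Delta-\Delta)+O_P(\varepsilon).$$
The middle term is $O_P(\varepsilon\log n)$ and cancels in the denominator of (3.4). By Condition A, $z_1-z_2=\gamma(t^{(1)}-t^{(2)})+O(\varepsilon)$. Hence $\hat\gamma-\gamma=O_P(\varepsilon)$, and (S1) completes the proof of (a).

### Smooth families

Choose $\kappa>1/2$ with $\alpha=\kappa s/(\kappa+s)$, and put $\beta=1/(2\kappa-1)$. Let $\Xi$ have a density supported in $[-1,1]$ whose square root is infinitely differentiable on $\mathbb R$. For $\theta\in[1,2]$, define
$$\nu_\theta=\sum_{l\ge1}w_l\,\mathrm{Law}(-l\theta+b_l\Xi),\qquad w_l=(e^{\beta\theta}-1)e^{-\beta l\theta},\qquad b_l=\frac{e^{-\kappa\beta l\theta}}{32}. \tag{S7}$$
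This is a probability measure on $(-\infty,0)$ with a smooth density, so it is an offset measure. Section S5 selects an interval $\Theta$ on which Condition D holds.

**Lower bound.** We have $w_l\asymp b_l^{1/\kappa}$ and $1/\kappa<2$. The squared Hellinger distance between $\nu_\theta$ and its translate by $d>0$ is therefore at most
$$C\sum_lw_l\min(1,d^2/b_l^2)\le Cd^{1/\kappa}.$$
Use the laws of Section S2 with (S4). Given $W>t_k$, the laws of $S$ under $P_0$ and $P_*$ arise by applying the same kernel to two translates of $\nu_\theta$, at distance $\delta(W-t_k)$. Thus
$$\mathsf H^2(P_0^n,P_*^n)\le Ck\delta^{1/\kappa}=Cc_0^{1/\kappa}.$$
For small $c_0$, (S3) applies.

**Upper bound.** Let $M$ be a large constant, and put
$$\varepsilon=n^{-\alpha},\qquad k=\lceil M\varepsilon^{-1/\kappa}\rceil,\qquad l=\Bigl\lceil\frac{\log(1/\varepsilon)}{\kappa\beta\hat\theta}\Bigr\rceil,\qquad r=\frac14.$$
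Condition on the first half. With probability tending to one, $l|\hat\theta-\theta|\le r/12$, and $\hat S$ and $\hat T$ have errors at most $r/12$ up to level $t_k+2$. On this event,
$$b_l\asymp\varepsilon,\qquad kw_l\asymp M,\qquad j:=ke^{l\theta}\asymp M\varepsilon^{-2},$$
with constants independent of $M$.

Apply Lemma S5 with $a=-l\theta$, $b=b_l$ and $t\in\{t_k,t_k-3\}$. For fixed $M$, the assumption $\alpha\le\tau/(3+2\tau)$ gives $n\zeta\asymp j(j/n)^\tau=O(\varepsilon)$.

By Lemma S5(b), each square $\square_a(t,r/2)$ contains an observation, except with probability at most $e^{-cM}+o(1)$. For each of the two values of $t$, we can then select an observation with
$$|\hat T_i-t|\le1/2,\qquad|\hat S_i-\hat T_i+l\hat\theta|\le3r/4.$$

Any selected observation has $|T_i-t|\le1$ and $|D_i|\le r$. Lemma S5(c), summed over the sample, gives $D_i=O_P(\varepsilon)$. Also $S_i=t_j+O(1)$, so $\hat S_i-S_i=O_P(\varepsilon)$ by Lemma S1(c). Therefore
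$$\hat S_i+l\hat\theta=T_i+l(\hat\theta-\theta)+O_P(\varepsilon).$$

Use the two pairs $(Z_i,\hat S_i+l\hat\theta)$ in (3.4). Their true levels differ by at least one, and the common term $l(\hat\theta-\theta)=O_P(\varepsilon\log n)$ cancels in the denominator. Since $(k/n)^s=O(\varepsilon)$, we obtain $\hat\gamma-\gamma=O_P(\varepsilon)$ on the event that both selections succeed.

Choose $M$ so that this event eventually has probability above $7/8$. Then (S1) proves (b). ∎

## S5 Verification for the parametric models

**Factor families.** The first part of Condition D is immediate. The parameter derivatives of $R$ are
$$\min(xe^{a_l},y)\qquad\text{and}\qquad w_lxe^{a_l}1_{\{xe^{a_l}<y\}}.$$
They have, respectively, a kink and a jump on the ray $y=xe^{a_l}$. The rays are distinct, so these $2J$ functions are linearly independent in $L^2([0,1]^2)$.

Take $g\in C_c^\infty((0,1)^2;\mathbb R^{2J})$ close in $L^2$ to this vector of functions at the centre of $\Theta$. Then $\varphi$ is smooth, and its Jacobian at the centre is close to an invertible Gram matrix. The second part of Condition D follows on a small ball.

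**The family (S7).** The sum $\sum_l\{|\partial_\theta w_l|+w_l(l+|\partial_\theta b_l|)\}$ is bounded on $[1,2]$. This gives the first part of Condition D.

For $g\in C_c^\infty((0,1)^2)$, the function $\xi\mapsto\iint g(x,y)\min(xe^\xi,y)\,dx\,dy$ is smooth with bounded derivatives. Hence $\varphi$ is smooth. Since $R$ determines $\nu$, some such $g$ makes $\varphi$ non-constant. Let $\Theta$ be a non-degenerate compact interval on which $\varphi'\ne0$.

**The five families of NZZ.** We use their parametrizations, and differentiate $\nu((\xi,\infty))=\partial_yR(1,e^\xi)$.

- *Logistic and asymmetric logistic.* We have $f\propto z(1+z)^{\theta-2}$, with $z=(\psi_1/\psi_2)^{1/\theta}e^{-\xi/\theta}$. In the logistic case, $\psi_1=\psi_2=1$.
- *Hüsler–Reiss.* The density $f$ is normal.
- *Bilogistic, with parameters $\alpha,\beta$.* Write $\xi=\log\frac{1-\alpha}{1-\beta}-\alpha\log u+\beta\log(1-u)$ for $u\in(0,1)$. Then $f\propto u(1-u)^{1-\beta}/\{\alpha(1-u)+\beta u\}$, and $|du/d\xi|=u(1-u)/\{\alpha(1-u)+\beta u\}$.
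- *Student, with $d$ degrees of freedom and correlation $\rho$.* We have $f\propto z\{1+(z-\rho)^2/(1-\rho^2)\}^{-(d+2)/2}$, with $z=e^{\xi/d}$.

In the normal case, $f'/f$ is affine. In the other cases it is bounded, and $\int(1+e^\xi)f\,d\xi\le2$. Hence $\int(1+e^\xi)(f')^2/f\,d\xi<\infty$ in all five families, which gives both regularity and Condition E.
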